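# The number of switching structures of regularized linear-quadratic control problems with $L^1$-control cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the switching structures through which the Euler discretization of a box-constrained convex linear-quadratic control problem passes when the weight $\beta$ of an $L^1$-control cost varies. Let $N$ be the number of time steps and $\alpha\in\,]0,1]$ the $L^2$-regularization parameter. For a fixed horizon, bounded coefficients and fixed numbers $n$ of states and $m$ of controls, the logarithm of the number of structures is $O(\min\{N,\alpha^{-1/2}\}+(\log N)^{2n+1})$. No assumption on the switching function is needed. For $n\ge2$ and $m\ge3$, in the worst case over bounded smooth data, the first term is attained and the second cannot be reduced below $(\log N)^n$. In particular, choosing $\alpha$ proportional to the meshsize gives solution paths with $\exp(\Theta(\sqrt N))$ affine pieces in the worst case. A single smooth problem attains the first term, up to a squared logarithm, for all $N$ and $\alpha$.

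**Keywords:** Optimal Control, $L^1$-Minimization, Regularization, Discretization, Solution Path, Parametric Quadratic Programming.

## 1 Introduction

An $L^1$-term with weight $\beta$ makes optimal controls sparse, and an $L^2$-term with a small weight $\alpha$ makes them stable. A suitable $\beta$ is rarely known in advance, so one needs to understand the whole family of solutions. Alt/Schneider [1] and Schneider/Alt [2] describe this family near a weight $\beta^*$ for which the unregularized control is bang-zero-bang with finitely many transversal switchings. It is shown in [2] that the solutions are then calm in $(\alpha,\beta)$, and that Euler discretization has order one if $\alpha$ is proportional to the meshsize. These results do not say how often the switching structure changes as the parameters run through their whole range.

After discretization with $N$ steps the solution is piecewise affine in $\beta$, and the number of pieces determines the work of an exact path-following method (see e.g. Li/Loeliger [3]). For general parametric programs this number can be exponential, as shown by Murty [4], Gärtner et al. [5] and Mairal/Yu [6]. Bento et al. [7] prove the worst-case order $N^2$ for the weighted fused lasso, which corresponds to a scalar integrator without control bounds or $L^2$-term. With the initial state as parameter one obtains the critical regions of explicit model predictive control (Bemporad et al. [8], Mönnigmann [9]), for which the standard bound is exponential in $N$.

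The present paper treats the full problem class of [2], with control bounds on both sides of zero and without structural assumptions on the solutions. Let $\nu^*(N,\alpha)$ be the largest number of affine pieces among problems with bounded smooth data, $n\ge2$ states and $m\ge3$ controls. We prove
$$c\big(\min\{N,\alpha^{-1/2}\}+(\log N)^{n}\big)-C\le\log\nu^*(N,\alpha)\le C\big(\min\{N,\alpha^{-1/2}\}+(\log N)^{2n+1}\big)$$
for $0<\alpha\le1$, with constants depending on $n$ and $m$. Thus a fixed regularization reduces the worst case from exponential to quasi-polynomial, but not to polynomial. For the parameter rule of [2] the two bounds have the same order. The upper bound also allows the initial state to vary and, with one more logarithm, the regularization parameter above a given threshold.

Several ideas come from other fields. The halving of the time interval follows Gusfield's bound for parametric shortest paths [10]. Charging an intersection to the smaller object is common in computational geometry [11], and the treatment of a nonlinear parameter in rounds resembles Mulmuley [12]. For the iterates of one piecewise affine map, related entropy bounds are due to Buzzi [13]. The lower bounds use repeated folding, as in Klee/Minty [14] and Telgarsky [15], and Bennett's idea of erasing intermediate results [16].

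## 2 Problem formulation

As in [2], we consider the system $\dot x=A(t)x+B(t)u$, $x(0)=a$, on $[0,t_f]$, with $x(t)\in\mathbb R^n$ and $u(t)\in U=\{u\in\mathbb R^m\mid b_\ell\le u\le b_u\}$. The cost functional is
$$\tfrac12x(t_f)^TQx(t_f)+q^Tx(t_f)+\int_0^{t_f}\tfrac12x^TWx+w^Tx+r^Tu\,dt+\beta\|u\|_{L^1}+\tfrac\alpha2\|u\|_{L^2}^2 .$$
The functions $A,B,W,w,r$ are Lipschitz continuous, and $Q$ and $W(t)$ are symmetric and positive semidefinite. We assume $b_\ell<0<b_u$, $\alpha>0$ and $\beta\ge0$.

Let $N\ge2$, $h=t_f/N$, $A_i=A(ih)$, and similarly for the other data. The Euler discretization is
$$\begin{aligned}\min\ &\tfrac12x_N^TQx_N+q^Tx_N+h\sum_{i=0}^{N-1}\Big(\tfrac12x_i^TW_ix_i+w_i^Tx_i+r_i^Tu_i+\beta|u_i|_1+\tfrac\alpha2|u_i|^2\Big)\\ \text{s.t. }&x_{i+1}=x_i+h(A_ix_i+B_iu_i),\quad x_0=a,\quad u_i\in U.\end{aligned}\tag{PQ$^N_{\alpha,\beta}$}$$
Here $|\cdot|$ is the Euclidean norm. Components of vectors are written as superscripts. By strong convexity the solution is unique, continuous in $\beta$ and Lipschitz continuous in $q$.

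The *structure* of a control records, for each component $u_i^k$, which of the five sets $\{b_\ell^k\}$, $]b_\ell^k,0[$, $\{0\}$, $]0,b_u^k[$, $\{b_u^k\}$ contains it. We study two numbers:

- $S(N,\alpha)$ is the number of structures of optimal controls as $\beta\ge0$, $a\in\mathbb R^n$ and $q\in\mathbb R^n$ vary.
- $\nu(N,\alpha)$ is the number of affine pieces of the solution as a function of $\beta\ge0$, with all other data fixed.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $n$ and $m$.

## 3 Optimality conditions

A feasible pair solves (PQ$^N_{\alpha,\beta}$) if and only if the solution of the adjoint equation
$$\lambda_i=(I+hA_i^T)\lambda_{i+1}+h(W_ix_i+w_i),\qquad\lambda_N=Qx_N+q,\tag{1}$$
satisfies $u_i=\Psi(B_i^T\lambda_{i+1}+r_i,\beta)$, where componentwise
$$\Psi(\xi,\beta)=\begin{cases}b_u,&\xi+\beta\le-\alpha b_u,\\-(\xi+\beta)/\alpha,&-\alpha b_u<\xi+\beta<0,\\0,&|\xi|\le\beta,\\-(\xi-\beta)/\alpha,&0<\xi-\beta<-\alpha b_\ell,\\b_\ell,&\xi-\beta\ge-\alpha b_\ell.\end{cases}\tag{2}$$

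*Remark 1.* The five cases in (2) correspond to the five sets above. Each defines a convex set of pairs $(\xi,\beta)$ on which $\Psi$ is affine. Hence the parameters $(\beta,a,q)$ with a given structure form a convex set on which the solution is affine, and
$$\nu(N,\alpha)\le S(N,\alpha)\le5^{mN}.\tag{3}$$

## 4 Problem transformation

We now read the optimality conditions as a dynamical system. A *$(p,\kappa)$-step* in $\mathbb R^d$ is a bijection $F$ such that $F$ and $F^{-1}$ have Lipschitz constant $e^\kappa$, together with a partition of $\mathbb R^d$ into at most $p$ convex sets on which $F$ is affine. A *chain* is a finite sequence of such steps.

The *itinerary* of a point lists the members of the partitions that its orbit visits. The points with a given itinerary form a *cell*, if there are any. Cells are convex, and the composition of the steps is affine on each of them. The inverse steps, with the image partitions and in reverse order, form a chain whose cells are the images of the original cells.

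With the maxima of the spectral norms over $[0,t_f]$, put
$$K(\alpha)=t_f\Big(\|A\|+\|B\|\sqrt{\|W\|/\alpha}\Big).$$

**Lemma 1.** *If $N\ge4(K(\alpha)+1)$, there is a chain of length $N$ with $d=2n+1$, $p=2\cdot5^m$ and $\kappa=8(K(\alpha)+1)/N$ that has at least $S(N,\alpha)$ cells.*

*Proof.* Set $\Psi(\xi,\beta)=\Psi(\xi,0)$ for $\beta<0$. Step $i$ acts on $(x,\lambda,\beta)$ by the successive substitutions
$$\lambda\leftarrow(I+hA_i^T)^{-1}(\lambda-hW_ix-hw_i),\qquad x\leftarrow x+hA_ix+hB_i\Psi(B_i^T\lambda+r_i,\beta).\tag{4}$$
Its partition is given by the sign of $\beta$ and the cases in (2). Every solution gives an orbit $(x_i,\lambda_i,\beta)$, whose itinerary determines the structure.

Choose $\omega>0$ such that $\|W\|/\omega$ and $\omega\|B\|^2/\alpha$ are at most $\|B\|\sqrt{\|W\|/\alpha}+1/(2t_f)$. Use the coordinates $(\omega x,\lambda,\omega'\beta)$ with $\omega'$ large. Then each substitution differs from the identity by a map with Lipschitz constant $2(K(\alpha)+1)/N\le1/2$. It is therefore bijective, and it and its inverse have Lipschitz constant $e^{\kappa/2}$. ∎

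## 5 Number of cells

In this section constants depend only on $d$ and $p$. Let $\mathbb B^k$ be the closed unit ball of $\mathbb R^k$, $0\le k\le d$. Affine maps on $\mathbb B^k$ carry the maximum norm, which dominates the norm of their linear part.

A *$k$-disc* is an injective affine map $\varphi:\mathbb B^k\to\mathbb R^d$. Its *thickness* $\tau(\varphi)$ is the smallest singular value of its linear part, with $\tau=\infty$ for $k=0$. A family of $k$-discs is a *bundle* if $\|\varphi-\psi\|\le\tau(\varphi)/2$ for all members $\varphi,\psi$.

For a finite partition $\mathcal X$ of $\mathbb R^d$ into convex sets, let $Z_k(\mathcal X)\ge1$ be the largest number of members of $\mathcal X$ that contain discs from one bundle. In particular, $Z_0(\mathcal X)$ is the number of members of $\mathcal X$.

Let $\varphi,\psi$ belong to one bundle. Let $V$ be the direction space of $\varphi$ and $\Pi$ the orthogonal projection onto its affine hull. The affine map $T=\varphi^{-1}\Pi\psi$ moves points of $\mathbb B^k$ by at most $1/2$. Hence $T$ is invertible, and for $|s'|\le1/2$ the contraction $s\mapsto s'+s-T(s)$ has a fixed point in $\mathbb B^k$. It follows that $\psi(\mathbb B^k)$ contains a graph
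$$\Gamma(g)=\{\varphi(s/2)+g(s)\mid s\in\mathbb B^k\},\qquad g:\mathbb B^k\to V^\perp\text{ affine},\quad\|g\|\le\tau(\varphi)/2.\tag{5}$$
For $k=d$ this shows that the two discs meet. Thus $Z_d(\mathcal X)=1$.

**Lemma 2.** *Let $G$ be a bijection of $\mathbb R^d$ that is affine on the members of $\mathcal X$, and let $G$ and $G^{-1}$ have Lipschitz constant $\Lambda$. Then $Z_k(\mathcal X)\le(1+4\Lambda^2)^{d(k+1)}Z_k(G\mathcal X)$.*

*Proof.* The case $k=0$ is clear. For $k\ge1$, the images $\psi=G\circ\varphi$ of a bundle of discs lying in distinct members satisfy $\|\psi-\psi'\|\le\Lambda^2\tau(\psi)/2$. If $\tau_*$ is their smallest thickness, they lie in a ball of radius $\Lambda^2\tau_*/2$ in a normed space of dimension $d(k+1)$. This ball is covered by $(1+4\Lambda^2)^{d(k+1)}$ balls of radius $\tau_*/4$, and the discs in each of these form a bundle. ∎

The next lemma is the main step. We write $\mathcal X\wedge\mathcal Y$ for the common refinement of two partitions.

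**Lemma 3.** *For $0\le k<d$,*
$$Z_k(\mathcal X\wedge\mathcal Y)\le C\big(Z_k(\mathcal X)Z_{k+1}(\mathcal Y)+Z_k(\mathcal Y)Z_{k+1}(\mathcal X)\big).$$

*Proof.* Fix a bundle and a member $\varphi$ of it, and put $\tau=\tau(\varphi)$. We count the sets $E=X\cap Y$ that contain a disc of the bundle. For each of them choose $g_E$ as in (5) with $\Gamma(g_E)\subset E$. These maps are distinct.

Let $\omega(X)\le\tau$ be the diameter of $\{g_E\mid E\subset X\}$, and define $\omega(Y)$ in the same way. Charge $E=X\cap Y$ to $X$ if $\omega(X)\le\omega(Y)$, and to $Y$ otherwise. At most $Z_k(\mathcal X)$ sets $X$ are charged. By symmetry it suffices to show that each is charged at most $CZ_{k+1}(\mathcal Y)$ times.

Fix $X$ and put $\omega=\omega(X)$. If $\omega=0$, then $X$ is charged at most once. Let $\omega>0$, and let $E=X\cap Y$ be charged to $X$. Some $g_{E'}$ with $E'\subset Y$ has distance at least $\omega/2$ from $g_E$. By convexity of $Y$ there is an affine map $g_E'$ with
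$$\Gamma(g'_E)\subset Y,\qquad\|g'_E-g_E\|=\omega/2.$$
All the maps $g_E,g'_E$ obtained from $X$ lie in one ball of radius $2\omega$. We can therefore divide the sets $E$ into $C$ classes, in each of which both maps vary by at most $\omega/100$.

Fix a class. Choose $s_0\in\mathbb B^k$ such that $f_E=g'_E(s_0)-g_E(s_0)$ has length $\omega/2$ for one member. Then $|f_E|\ge\omega/4$ for all members. For $(s,t)\in\mathbb B^{k+1}$ define
$$\chi_E(s,t)=\tfrac12\big[\varphi(s/2)+g_E(s)\big]+\tfrac12\Big[\varphi(s_0/2)+\tfrac{1-t}2g_E(s_0)+\tfrac{1+t}2g'_E(s_0)\Big].$$
This map takes values in $Y$, and two such maps differ by at most $\omega/100$.

Let $y$ be the length of the image of $(s,t)$ under the linear part of $\chi_E$. The component in $V$ gives $\tau|s|\le4y$. The component in $V^\perp$ gives $\omega|t|/16\le y+\tau|s|/4\le2y$. (For $k=0$ the terms with $s$ are absent.) Since $\omega\le\tau$, we obtain $\tau(\chi_E)\ge\omega/36$.

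Hence the $\chi_E$ form a bundle of $(k+1)$-discs in distinct members of $\mathcal Y$, and the class has at most $Z_{k+1}(\mathcal Y)$ elements. ∎

**Lemma 4.** *A chain of $2^j$ steps has at most $\exp\big(C(\kappa2^j+(1+j)^d)\big)$ cells.*

*Proof.* Let $L_k(j)$ be the largest value of $\log Z_k$ over the cell partitions of such chains. Then $L_d(j)=0$ and $L_k(0)\le\log p$.

Split a chain of length $2^{j+1}$ into halves, and let $G$ be the composition of the first half. It maps the cell partition onto $\mathcal X\wedge\mathcal Y$, where $\mathcal X$ belongs to the reversed first half and $\mathcal Y$ to the second half. Lemmas 2 and 3 give
$$L_k(j+1)\le L_k(j)+L_{k+1}(j)+C(1+\kappa2^j),\qquad k<d.$$
Summation over $j$ and downward induction on $k$ yield $L_k(j)\le C(\kappa2^j+(1+j)^{d-k})$. Now take $k=0$. ∎

## 6 Upper bounds

**Theorem 1.** *For every problem of Sect. 2, every $\alpha>0$ and every $N\ge2$,*
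$$\log\nu(N,\alpha)\le\log S(N,\alpha)\le C\big(\min\{N,K(\alpha)\}+(\log N)^{2n+1}\big),$$
*where $C$ depends only on $n$ and $m$.*

*Proof.* If $N<4(K(\alpha)+1)$, use (3). Otherwise extend the chain of Lemma 1 by identity steps to a length $2^j<2N$ and apply Lemma 4. ∎

The solutions are not piecewise affine in $\alpha$. Nevertheless both parameters can be varied at little extra cost.

**Theorem 2.** *Let $\alpha_0>0$. The number of structures that occur for some $\alpha\ge\alpha_0$, $\beta\ge0$, $a$ and $q$ is at most*
$$\exp\Big(C\big(\min\{N,K(\alpha_0)\}+(\log N)^{2n+2}\big)\Big).$$

*Proof.* By (3) we may assume $N\ge4(K(\alpha_0)+1)$. Lemma 1 then holds for all $\alpha\ge\alpha_0$ with the value of $\kappa$ belonging to $\alpha_0$. Extend the chain as before, and let $M_j$ be the bound of Lemma 4.

Consider a block of consecutive steps and a prescribed itinerary. By (2) and (4), the points $(x,\lambda,\beta)$ with this itinerary are described by at most $CN$ strict or weak linear inequalities. Their coefficients are polynomials in $1/\alpha$ of degree at most $CN$. Fourier–Motzkin elimination of the $2n+1$ unknowns shows that solvability is determined by the signs of $N^C$ polynomials of degree at most $CN$. So $[\alpha_0,\infty[$ splits into $N^C$ intervals, possibly single points, on each of which the itinerary occurs always or never.

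We construct partitions $\mathcal P_j$ of $[\alpha_0,\infty[$ into intervals on which every dyadic block of length $2^j$ has a constant set of itineraries. We can take $|\mathcal P_0|\le N^C$. On a member of $\mathcal P_j$, each block of length $2^{j+1}$ has at most $M_j^2$ candidate itineraries. Hence we can take
$$|\mathcal P_{j+1}|\le N^CM_j^2\,|\mathcal P_j|.$$
At the last level there are at most $M_j|\mathcal P_j|$ itineraries altogether. Taking logarithms and summing proves the assertion. ∎

## 7 Lower bounds for small $\alpha$

We call a problem *normalized* if $t_f=1$, $U=[-1,1]^m$, the data are $C^\infty$, and $|a|$, $|q|$, $\|Q\|$ and the $C^1$-norms of $A,B,W,w,r$ are at most $5$.

In this section $n=2$, $a=q=0$ and $Q=0$. We treat two systems with constant matrices at the same time, each with an order $\sigma$.

**(I)** $\sigma=1$, $A=0$, $W=I$, and $B$ has the columns $b_0=(0,1)^T$, $b_1=(\frac12,\frac12)^T$, $b_2=(2,-1)^T$.

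**(II)** $\sigma=2$, $\dot x^1=x^2$, $\dot x^2=u$, $W=\operatorname{diag}(1,0)$. Here $b_0,b_1,b_2$ all denote the single column $(0,1)^T$.

Let $e=(1,\dots,1)^T\in\mathbb R^m$. With $p=(1,1)^T$ in (I) and $p=(0,1)^T$ in (II), we have $p^TA=0$ and $p^TB=e^T$. Therefore
$$h\sum_ie^Tu_i=p^Tx_N.\tag{6}$$

**Theorem 3.** *Consider system (I) or (II), and put $M=\min\{N,\alpha^{-1/(2\sigma)}\}$ for $N\ge2$ and $0<\alpha\le1$.*

*(a) For each $N$ and $\alpha$ there are $w,r$ such that the problem is normalized and $\log\nu(N,\alpha)\ge cM-C$.*

*(b) There is one pair $w,r$ such that the problem is normalized and $\log\nu(N,\alpha)\ge cM/(\log2M)^2-C$ for all $N$ and $\alpha$.*

By (6), a change of $\beta$ acts on nonnegative controls like a linear terminal cost. Its effect travels backwards in time, and we arrange that it is folded once in each of many short blocks.

### An idealized block

Consider functions $z:[0,3]\to\mathbb R^2$ that solve $\dot z=-Az$, except for jumps $-\mu_kb_k$ at the times $k=0,1,2$. Here $\mu_0,\mu_2\in\mathbb R$ and $\mu_1\ge-2$, and $z(0)$ is the value before the first jump. Let $E(s,s')$ be the minimum of $\frac12\int_0^3z^TWz$ subject to $z^1(0)=s$ and $z^1(3)=s'$. The minimum does not depend on $z^2(0)$, since $b_0=(0,1)^T$.

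Further, let $E_\theta(s')$ be the minimum of $\theta p^Tz(0)+\frac12\int_0^1z^TWz$ over solutions without jumps that satisfy $z^1(1)=s'$.

**Lemma 5.** *(i) The functions $E(s,\cdot)$ and $E_\theta$ are convex and differentiable. The derivative of $E(s,\cdot)$ at $0$ is positive for $s=-3$ and $s=1$, and negative for $s=-1$. The derivatives of $E_1$ and $E_{-1}$ at $0$ are nonzero and have opposite signs. All five derivatives have modulus at most $2$.*

*(ii) Every $z(0)$ is steered to $z(3)=0$ by $\mu_1=0$ and unique $\mu_0,\mu_2$, at a cost of at most $C_0z^1(0)^2$ with an absolute constant $C_0$.*

*Proof.* (i) In the variables used below, a strictly convex quadratic function is minimized over a set independent of $s'$. The minimum is therefore convex and differentiable in $s'$, and its derivative is the partial derivative at the minimizer.

In (I) the three values of $z$ are $(s,y)$, $(s-\mu_1/2,\,y-\mu_1/2)$ and $(s',\zeta)$, where $\zeta=(s-s')/2+y-3\mu_1/4$. For $s'=0$, minimization in $y$ gives $\zeta=(s-\mu_1)/3$, and then $\mu_1=\max\{16s/13,-2\}$. The derivative $-\zeta/2$ equals $\frac16,-\frac1{26},\frac1{26}$ for $s=-3,-1,1$. Moreover $E_\theta'(0)=\theta$.

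In (II) the function $z^1$ is piecewise linear with nodal values $y_0=s$, $y_1$, $y_2$, $y_3=s'$. We have $\mu_1=y_0-2y_1+y_2$, and the cost is $\frac16\sum_k(y_k^2+y_ky_{k+1}+y_{k+1}^2)$. For $s'=0$ the unconstrained minimizer has $y_2=s/15$ and $\mu_1=8s/5$, which is admissible for $s=\pm1$. For $s=-3$ we get $\mu_1=-2$ and $y_2=1/2$. The derivative $y_2/6$ equals $\frac1{12},-\frac1{90},\frac1{90}$ for $s=-3,-1,1$. Finally, $E_\theta(s')=\min_\zeta[\theta\zeta+\frac12(s'^2+s'\zeta+\zeta^2/3)]$, so that $E'_\theta(0)=-3\theta/2$.

(ii) The vectors $(I-3A)b_0$ and $(I-A)b_2$ are linearly independent. The resulting cost is a quadratic form in $z(0)$ that is nonnegative and vanishes at $b_0$. ∎

### Construction of the data

Let $(\ell_j)_{j\ge0}$ satisfy
$$\tfrac12\ell_j\le\ell_{j+1}\le\ell_j,\qquad3\sum_j\ell_j\le1,\qquad\inf_j\,(1+j)^2\ell_j>0.\tag{7}$$
Put $T_0=1$, $T_1=1-\ell_0$ and $T_{j+1}=T_j-3\ell_j$ for $j\ge1$. Block $j$ is the interval $[T_{j+1},T_j]$. We use absolute constants $\rho\le1/16$, $L$ and $\eta$, to be fixed in Lemma 6, and a small $\varepsilon>0$. With $\varepsilon_j=\varepsilon\rho^j$, the local time and the local control of block $j$ are
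$$\tau=(T_j-t)/\ell_j,\qquad v=\ell_j^\sigma u/\varepsilon_j .$$

Let $\phi\ge0$ be smooth, with integral one and compact support in $]\eta,2\eta[$. We define a reference control $\bar u$ by its local form $\bar v$. In each block $j\ge1$, the input with column $b_k$ carries the bump $m_k\phi(\tau-k)$, where $m_0=m_2=L$ and $m_1=2$. We call $]k+\eta,k+2\eta[$ a *window* of this input. Elsewhere $\bar u=0$. Let $\bar x$ and $\bar x^h$ be the exact and the Euler trajectory of $\bar u$.

Next choose a smooth function $\chi$ with values in $[0,1]^m$ and support in $]-\eta/2,3+\eta/2[$. Each component vanishes on the bumps of its input and equals one on $[-\eta/4,3+\eta/4]$ outside the windows of that input. Put $\chi_j=\chi$ for $j\ge1$. Define $\chi_0$ in the same way, with $1$ in place of $3$ and without windows. The data are
$$w=-W\bar x,\qquad r=-e+\pi,\qquad\pi(t)=\eta^{-1}\sum_j\varepsilon_j\ell_j^\sigma\,\chi_j\big((T_j-t)/\ell_j\big).$$
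They depend neither on $N$ nor on $\alpha$, and $\pi^T\bar u=0$. Since $\varepsilon_j$ decays exponentially, (7) shows that they are $C^\infty$. For small $\varepsilon$ the problem is normalized.

Let $\beta=1+\varepsilon\ell_0^\sigma\theta$ with $|\theta|\le1$. For small $\varepsilon$,
$$r^Tu+\beta|u|_1=(\beta-1)e^Tu+\pi^Tu_++(2\beta e-\pi)^Tu_-,\qquad2\beta e-\pi\ge e,\tag{8}$$
where $u_\pm\ge0$ are the positive and negative parts of $u$.

Fix $j$, and introduce the local quantities
$$z=\operatorname{diag}(1,\ell_j^{\sigma-1})(x-\bar x^h)/\varepsilon_j,\qquad\delta=h/\ell_j,\qquad\hat\alpha=\alpha/\ell_j^{2\sigma}.$$
Since $A^2=0$, the values $z_i$ lie exactly on a solution of $dz/d\tau=-Az$ with jumps $-\delta B(v_i-\bar v_i)$ at the nodes. The *entry* and *exit* states of block $j$ are the values of $z$ at the nodes nearest to $T_j$ and $T_{j+1}$.

By (6), the first term on the right of (8) contributes only a terminal cost. Divide the remaining cost by $\varepsilon_j^2\ell_j$. Up to a constant, the part incurred between $t=0$ and the entry node is
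$$J_j=\delta\sum_i\Big(\tfrac12(z_i+\zeta_i)^TW(z_i+\zeta_i)+\tfrac{\hat\alpha}2|v_i|^2+P_i(v_i)\Big).$$
Here $\zeta$ is the local form of $\bar x^h-\bar x$, and $P_i\ge0$ comes from the last two terms in (8). In block $j$, the function $P_i$ charges at least $1/\eta$ per unit of negative control and per unit of control outside the windows.

Block $j+l$ lies in $\tau\le3(l+1)$, and its bumps have local height $O((4\rho)^l)$. Thus $\bar v$ and its variation on $[\tau,\infty[$ decay exponentially in $\tau$. The error bound for Riemann sums of functions of bounded variation gives, for $\delta\le1$,
$$\delta\sum_i|\zeta_i|^2\le C(\eta,L)\,\delta^2,\qquad\delta\sum_i|\bar v_i|^2\le C(\eta,L).\tag{9}$$

The optimal trajectory minimizes $\theta p^Tz(0)+J_0$ in the variables of block $0$. For $j\ge1$ it minimizes $J_j$ among all trajectories with the same entry state.

**Lemma 6.** *There are absolute constants $\rho,L,\eta,R,\delta_0$ such that the following holds for the optimal trajectory if $\varepsilon$ is small enough, depending only on $(\ell_j)$, and if $\delta,\hat\alpha\le\delta_0$ in block $j$.*

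*(i) For $j=0$ the exit state has norm at most $R$. Its first components for $\theta=1$ and $\theta=-1$ have opposite signs and modulus at least $3\rho$.*

*(ii) Let $j\ge1$, and let the entry state have norm at most $R/\rho$ and first component $s\in[-3,3]$. Then the exit state has norm at most $R$. Its first component is at most $-3\rho$ for $s\in\{-3,1\}$ and at least $3\rho$ for $s=-1$.*

*Proof.* Write $\mathcal E$ for $E_\theta$ in case (i) and for $E(s,\cdot)$ in case (ii). By Lemma 5 there is $c_1>0$ such that, in each of the five distinguished cases, some $s^*\in[-1,1]$ satisfies
$$\mathcal E(s^*)+C_0(s^*)^2\le\mathcal E(0)-2c_1.\tag{10}$$
Put $\rho=\min\{1/16,c_1/6\}$. The integral of $z^TWz$ over a unit interval without jumps is a positive definite form in the state. Hence we can choose $R$ such that every idealized trajectory of cost at most $\mathcal E(0)+1$ ends at a point of norm at most $R-1$, for all $|s|\le3$ and $|\theta|\le1$. Let $L$ be a large multiple of $R/\rho$.

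Below, $o(1)$ denotes quantities that can be made arbitrarily small by choosing first $\eta$ and then $\delta_0$ small, uniformly in $j$, in $(\ell_j)$ and in the entry states considered. Let $J$ be the optimal value of $\theta p^Tz(0)+J_0$ or of $J_j$, respectively.

*Upper estimate.* Let $|s^*|\le1$. In block $j$ we imitate the minimizer for $\mathcal E(s^*)$, using the bumps $(m_k+\mu_k)\phi(\tau-k)$ if $j\ge1$ and the control zero if $j=0$. In block $j+1$ we change the heights of the first and third bump so that its exit state is exactly zero. This requires the solution of a small perturbation of the linear system in Lemma 5(ii). At all earlier times $t$ we use $\bar u$.

This control is nonnegative by the choice of $L$ and at most one for small $\varepsilon$. It incurs no penalty $P_i$. By Lemma 5(ii), $\ell_{j+1}\le\ell_j$ and (9),
$$J\le\mathcal E(s^*)+C_0(s^*)^2+o(1).\tag{11}$$

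*Lower estimate.* By (11), $J_j$ is bounded. For $j=0$ this follows from $|z(0)|\le C(1+\sqrt{J_0}+\eta J_0)$. Hence, in block $j$, the negative part of the optimal control and its part outside the windows have mass $O(\eta)$.

The masses in the windows are bounded as well. Indeed, if the state at the beginning of a window is bounded, a mass $\mu$ in this window causes a cost of at least $c\mu^2-C$ before the next window or the end of the block. This applies to the three windows in turn.

Consequently, outside the intervals $[k,k+2\eta]$, the trajectory differs by $o(1)$ from an idealized one with $\mu_1\ge-2$. The cost of the latter is at most $J+o(1)$. Together with (11) for $s^*=0$, this gives the bound $R$.

If $s'$ is the first component of the exit state, we also get $\mathcal E(s')\le J+o(1)$. In the five distinguished cases, convexity, (10) and (11) yield
$$\mathcal E'(0)\,s'\le\mathcal E(s')-\mathcal E(0)\le-c_1.$$
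The remaining assertions now follow from Lemma 5(i). ∎

*Proof of Theorem 3.* Suppose that $\ell_k\ge C/M$ with $C$ large. Then Lemma 6 applies to the blocks $0,\dots,k$.

Let $s_j(\theta)$ be the first component of the entry state of block $j$. Call a closed interval of values $\theta$ a *$j$-interval* if the hypothesis of Lemma 6(ii) holds on it and $s_j$ takes the values $-3$ and $3$ at its ends. The entry state of block $j+1$ is the exit state of block $j$ divided by $\rho$, with the second component multiplied by a factor in $]0,1]$. By Lemma 6(i) and continuity there is a $1$-interval.

Traverse a $j$-interval, $j\le k$, from the end where $s_j=-3$. We meet a point with $s_j=-1$ and later one with $s_j=1$. At these three points $s_{j+1}\le-3$, $s_{j+1}\ge3$ and $s_{j+1}\le-3$. So the interval contains two $(j+1)$-intervals with disjoint interiors.

We obtain $2^k$ intervals of level $k+1$, each containing a zero of $s_{k+1}$. Between any two of these zeros, $s_{k+1}$ takes a value $\pm3$. Since $s_{k+1}$ is an affine function of the control, the zeros lie in different affine pieces. Thus $\nu(N,\alpha)\ge2^k$.

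For (a), take $k=\lfloor cM\rfloor$, which we may assume to be at least $2$, and $\ell_j=k/(10(k^2+j^2))$. For (b), take $\ell_j=c/((j+8)\log^2(j+8))$. Both sequences satisfy (7) for small $c$, and the condition $\ell_k\ge C/M$ gives the stated bounds. ∎

## 8 Lower bounds for fixed $\alpha$

We now show that the bound of Theorem 1 cannot be made polynomial in $N$. The construction uses time-dependent matrices and an active upper control bound.

**Theorem 4.** *Let $n\ge2$ and $m=3$. For every $0<\alpha\le1$ and $N\ge2$ there is a normalized problem with $\log\nu(N,\alpha)\ge c(\log N)^n-C$.*

Number the coordinates of $\mathbb R^n$ from $0$ to $n-1$, with unit vectors $e_j$. On pairs $(\xi,y)\in\mathbb R^n\times\mathbb R^n$ we use two kinds of maps:

- A *kick* is $\xi\leftarrow\xi\pm b\,(d-b^Ty)_+$, where the minus sign is allowed only if $b^0=0$. Its *gain* is $|b|^2$.
- A *drift* is $y\leftarrow y-\omega\xi^je_j$ with $j\ne0$ and $\omega\ge0$. Its gain is $\omega$.

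A *program* $\Phi$ is a finite composition of such maps. If its total gain is at most $\delta\le1$, then $\Phi-\mathrm{id}$ has Lipschitz constant $2\delta$. If it involves only indices in a set $I$, then $\Phi-\mathrm{id}$ depends only on those coordinates. Multiplying all offsets $d$ by $\gamma>0$ replaces $\Phi$ by $\gamma\Phi(\cdot/\gamma)$ and preserves the gain.

A triple $(I,i,j)$ with $i,j\in I$ and $|I|=k+1$ is *$k$-admissible* if either $k\ge1$, $j\neq i$ and $0\notin I\setminus\{i\}$, or $k=0$ and $j=i\ne0$. Put $Y_j=(0,e_j)$.

Let $\mathcal C_k(T)$ be the set of continuous functions $f:[0,1]\to[0,1]$ with the following property. For every $\delta>0$ there is $\gamma>0$ such that, for every $k$-admissible triple, there are programs $\Phi^\pm$ of length at most $T$ and gain at most $\delta$, involving only $I$, with
$$\big|\Phi^\pm(sY_i)-sY_i\mp\gamma f(s)Y_j\big|\le\delta\gamma,\qquad0\le s\le1.\tag{12}$$

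**Lemma 7.** *Let $0\le k\le n-1$.*

*(i) A continuous function $f:[0,1]\to[0,1]$ with $T$ affine pieces belongs to $\mathcal C_k(2T+3)$.*

*(ii) If $k\ge1$, $f\in\mathcal C_k(T)$ and $g\in\mathcal C_{k-1}(T')$, then $g\circ f\in\mathcal C_k(2T+T')$.*

*Proof.* (i) Write $f(s)=\sum_{l=1}^{T+1}f_l\,(d_l-s)_+$ on $[0,1]$.

For $k\ge1$, apply the plus kicks with $b=\kappa(\eta e_i\mp f_le_j)$ and $d=\kappa\eta d_l$. They produce $\xi^j=\mp\kappa^2\eta f(s)$. A drift then gives $y^j=\pm\gamma f(s)$ with $\gamma=\omega\kappa^2\eta$. Now repeat the kicks with $-f_l$ in place of $f_l$. This leaves $\xi^j=O(\kappa^2\gamma)$ and $\xi^i=O(\gamma\eta/\omega)$, with constants depending on $f$. Choose $\kappa$ and $\omega$ small, and then $\eta$ small.

For $k=0$, use $b=\kappa|f_l|^{1/2}e_i$ and $d=\kappa|f_l|^{1/2}d_l$, with signs such that $\xi^i=\mp\kappa^2f(s)$. A drift gives $y^i=s\pm\gamma f(s)$ with $\gamma=\omega\kappa^2$. The same kicks with opposite signs leave $\xi^i=O(\kappa^2\gamma)$.

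(ii) Given $(I,i,j)$, choose $j'\in I\setminus\{i,j\}$ if $k\ge2$, and $j'=j$ if $k=1$. Let $\delta\le1$. First take programs $G^\pm$ for $g$ and $(I\setminus\{i\},j',j)$ with accuracy $\delta$, and call their amplitude $\gamma'$. Then take programs $F^\pm$ for $f$ and $(I,i,j')$ with accuracy $\delta_1=\delta\min\{1,\gamma'\}$, and call their amplitude $\gamma$.

Apply $F^+$, $\gamma G^\pm(\cdot/\gamma)$ and $F^-$ in turn to $z_0=sY_i$. The middle program does not involve the index $i$. With absolute constants in the error terms, the three images are
$$\begin{aligned}z_1&=z_0+\gamma f(s)Y_{j'}+O(\delta_1\gamma),\\z_2&=z_1\pm\gamma\gamma'g(f(s))Y_j+O(\delta\gamma\gamma'),\\z_3&=z_2-\gamma f(s)Y_{j'}+O(\delta_1\gamma)+O(\delta_1|z_2-z_0|).\end{aligned}$$
Since $|z_2-z_0|=O(\gamma(1+\gamma'))$, all errors are $O(\delta\gamma\gamma')$. The gain is at most $3\delta$. As $\delta$ is arbitrary, (12) follows for $g\circ f$. ∎

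*Proof of Theorem 4.* Let $\Lambda_D$ be the $D$-th iterate of the tent map $s\mapsto1-|2s-1|$. It has $2^D$ affine pieces and alternates between $0$ and $1$.

Let $l\ge1$. Lemma 7(i) gives $\Lambda_l\in\mathcal C_0(2^{l+2})$ and $\mathrm{id}\in\mathcal C_k(5)$. If $g\in\mathcal C_{k-1}(T')$ with $T'\ge5$, then $l$ applications of Lemma 7(ii) put the $l$-th iterate of $g$ into $\mathcal C_k(2^{l+1}T')$. By induction on $k$,
$$f:=\Lambda_{l^n}\in\mathcal C_{n-1}\big(2^{n(l+1)+1}\big).$$
We may assume that $N$ is large, and choose the largest $l$ with $2^{n(l+1)+1}\le N$. It remains to construct a problem with $\nu(N,\alpha)\ge2^{l^n}$.

Take $\Phi^+$ from (12) with $i=0$, $j=1$ and a small $\delta$. Multiply its offsets by a small $\varepsilon>0$. Using $t_+=t+(-t)_+$ for the minus kicks and adding trivial steps, we can write it as
$$y_{i+1}=y_i-D_i\xi_i,\qquad\xi_{i+1}=\xi_i+b_i(\varepsilon d_i-b_i^Ty_{i+1})_++S_iy_{i+1}+\varepsilon c_i,\qquad0\le i<N.$$
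Here $D_i$ has the form $\omega e_je_j^T$ and $S_i$ is symmetric. Both have norm at most $\delta$, and their row and column $0$ vanish.

For $s\in[0,1]$, start from $\xi_0=0$ and $y_0=\varepsilon(se_0-\gamma f(s)e_1)$. Then $y_i^0=\varepsilon s$ for all $i$. By (12) and the Lipschitz bound for $\Phi^+-\mathrm{id}$,
$$(\xi_N,y_N)=\varepsilon sY_0+O(\varepsilon\gamma\delta).\tag{13}$$

*The matrices $A_i$ and $W_i$.* Put $P_0=0$ and
$$G_i=(I-P_iD_i)^{-1},\qquad P_{i+1}=G_iP_i+S_i,\qquad I+hA_i=G_i,\qquad hW_i=G_i^TD_i .$$
For small $\delta$ these matrices are well defined, $P_i$ is symmetric, and $W_i$ is a positive multiple of $D_i$. Row and column $0$ of $P_i$, $A_i$ and $W_i$ vanish. Substitution shows that $\hat x_i=\xi_i-P_iy_i$ satisfies
$$y_i=G_i^Ty_{i+1}+hW_i\hat x_i,\qquad\hat x_{i+1}=G_i\hat x_i+b_i(\varepsilon d_i-b_i^Ty_{i+1})_++\varepsilon c_i.\tag{14}$$

*The controls.* With $\varrho=\sqrt{\alpha/(2h)}$, let
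$$B_i=\big(2e_0+\varrho b_i,\ \ 2e_0-\varrho b_i,\ \ e_0\big),\qquad r_i=\big(-1-\varrho\varepsilon d_i,\ \ -1-\alpha+\varrho\varepsilon d_i,\ \ -1-\alpha/2\big)^T .$$
Set $\beta=1-2\varepsilon s$ and $\vartheta_i=\varrho(\varepsilon d_i-b_i^Ty_{i+1})_+/\alpha$. For small $\varepsilon$, formula (2) with $\lambda=y$ gives
$$u_i=\big(\vartheta_i,\ \ 1-\vartheta_i,\ \ \tfrac12+\varepsilon s/\alpha\big)^T .$$
The first control leaves zero exactly when the second leaves its upper bound, so their sum is constant. Therefore
$$hB_iu_i=b_i(\varepsilon d_i-b_i^Ty_{i+1})_++h\big(\tfrac52e_0-\varrho b_i\big)+\tfrac{h\varepsilon s}\alpha e_0.\tag{15}$$

*The remaining data.* Define $\bar x_0=0$ and $\bar x_{i+1}=G_i\bar x_i+h(\frac52e_0-\varrho b_i)-\varepsilon c_i$. Put
$$a=0,\qquad w_i=-W_i\bar x_i,\qquad Q=\alpha e_0e_0^T,\qquad q=-Q\bar x_N .$$
None of the data depend on $s$. If first $\delta$ and then $\varepsilon$ tend to zero, the nodal values of $A,B,W,w,r$ tend to limits independent of $i$. Interpolation with a smooth partition of unity therefore gives a normalized problem.

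By (14) and (15), the triple
$$x_i=\bar x_i+\hat x_i+\tfrac{ih\varepsilon s}\alpha e_0,\qquad u_i,\qquad\lambda_i=y_i$$
satisfies the state equation and all optimality conditions except the terminal condition in (1). By (13), that condition holds up to $O(\varepsilon\gamma\delta)$. So the triple is the exact solution for a vector $q$ perturbed by this amount.

The solution and its adjoint are Lipschitz continuous in $q$, with a constant independent of $\delta$ and $\varepsilon$. The adjoint of the unperturbed problem thus satisfies
$$-\lambda_0^1/(\varepsilon\gamma)=f(s)+O(\delta),\qquad\beta=1-2\varepsilon s .$$
For small $\delta$ the left side lies alternately below $1/3$ and above $2/3$ at $2^{l^n}+1$ points. It is an affine function of the control, and hence $\nu(N,\alpha)\ge2^{l^n}$. ∎

## 9 Coupling of regularization and meshsize

Let $\nu^*(N,\alpha)$ be the maximum of $\nu(N,\alpha)$ over all normalized problems with $n$ states and $m$ controls.

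**Theorem 5.** *Let $n\ge2$ and $m\ge3$. For all $N\ge2$ and $0<\alpha\le1$,*
$$c\big(\min\{N,\alpha^{-1/2}\}+(\log N)^{n}\big)-C\le\log\nu^*(N,\alpha)\le C\big(\min\{N,\alpha^{-1/2}\}+(\log N)^{2n+1}\big).$$
*In particular, if $\alpha=c_\alpha h$ with a constant $c_\alpha>0$, then $\log\nu^*(N,\alpha)=\Theta(\sqrt N)$ as $N\to\infty$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, add unused states and controls to the problems of Theorem 3(a) for system (I) and of Theorem 4, and take the larger of the two bounds. ∎

*Remark 2.* Theorem 5 determines the order of $\log\nu^*$ for large $N$ whenever $\alpha\le(\log N)^{-(4n+2)}$. For fixed $\alpha$, the exact power of $\log N$ between $n$ and $2n+1$ remains open. The data in Theorems 3(a) and 4 depend on $N$ and $\alpha$, whereas those in Theorem 3(b) do not.

*Example 1 (The Rocket Car).* Consider the dynamics of [2, Example 1] with a running cost for the position:
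$$\min\int_0^1\tfrac12(x^1)^2+w^Tx+ru\,dt+\beta\|u\|_{L^1}+\tfrac\alpha2\|u\|_{L^2}^2,\qquad\dot x^1=x^2,\quad\dot x^2=u,\quad x(0)=0,\quad|u|\le1 .$$
A linear change of the state coordinates does not affect the controls. In the coordinates $(\alpha^{-1/4}x^1,x^2)$ we have $K(\alpha)=2\alpha^{-1/4}$.

Let $\alpha=c_\alpha h$ and let $N$ be large. By Theorem 1, the solution path has at most $\exp(CN^{1/4})$ pieces for all $w$ and $r$. By Theorem 3(a), it has at least $\exp(cN^{1/4})$ pieces for suitable normalized data. By Theorem 3(b), one fixed smooth pair $w,r$ gives at least $\exp(cN^{1/4}/(\log N)^2)$ pieces on all sufficiently fine meshes. Here the constants depend on $c_\alpha$.
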